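# Approximating k-median with personal lower bounds: one missing client is hard to repair

Claude

*Autonomous unpublished manuscript*

**Abstract** The lower-bounded k-median problem protects the privacy of clients by requiring large clusters. Its constant-factor approximations first meet the bounds approximately and then repair the deficits. We ask whether this is still possible when each client chooses its own bound. We show that the first step survives: an $\alpha$ fraction of every personal bound can be met at $10/(1-\alpha)+4$ times the optimal cost. The second step does not. With $n$ clients, the exact problem is NP-hard to approximate within $n^{1/7-\epsilon}$, even on a line, and even given a solution of cost zero in which every cluster lacks at most one client.

**Keywords** approximation algorithm, hardness of approximation, lower-bounded k-median, personalized anonymity

## 1 Introduction

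In the k-median problem, we open at most $k$ facilities in a metric space and connect every client to one of them, minimizing the total distance. Local search gives a $(3+\epsilon)$-approximation [1], and ratios below 2 are now known [2]. When a clustering is used to publish personal data, each client is hidden only among the members of its own cluster [3]. This motivates the lower-bounded k-median problem (LBK), in which every opened facility must serve at least $B$ clients.

Karger and Minkoff [4] and Guha et al. [5] gave bi-criteria algorithms for facility location with lower bounds. Svitkina [6] removed the violation through a reduction to capacitated facility location. Ahmadian and Swamy [7] improved her ratio to 82.6, and Li [8] obtained a constant ratio when each facility has its own bound. Constant ratios are also known for LBK [9–11], including the case of facility-dependent bounds [10]. In particular, Wu et al. [11] compute a solution in which every cluster has at least $\alpha B$ clients, move the clients to its facilities, and repair the deficits at a constant loss. As far as we know, the best hardness bound for these k-median problems is the factor $1+2/e$ inherited from k-median [12].

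In all these results the bound belongs to the facility. The need for privacy that motivates [11], however, belongs to the client, and different clients may need different amounts. Personal anonymity levels appear, for example, in the location privacy system of Gedik and Liu [13]. We therefore study the following problem, for which we know of no earlier approximation or hardness result beyond its uniform case.

**Definition 1** (k-median with personal lower bounds (PLBK)). We are given a set $\mathcal C$ of $n$ clients and a set $\mathcal F$ of facilities in a metric $d$, a positive integer $k$, and a bound $B_j\in\{1,\dots,n\}$ for each client $j$. A solution is a mapping $\phi:\mathcal C\to\mathcal F$ that uses at most $k$ facilities. It is feasible if $|\phi^{-1}(\phi(j))|\geqslant B_j$ for every $j$. We seek a feasible solution minimizing $\Gamma(\phi)=\sum_j d(j,\phi(j))$.

Let $B=\max_jB_j$, and let OPT be the optimal cost. For $\alpha\in(0,1)$, a mapping is *$\alpha$-covered* if the cluster of every client $j$ has at least $\alpha B_j$ members.

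PLBK resembles LBK in several ways. A single cluster is always feasible, and merging clusters preserves feasibility. It also admits a bi-criteria approximation with the same order of dependence on $\alpha$ as in [11], which yields a true $O(B)$-approximation (Theorem 2). Nevertheless, our main result shows that it is far harder.

**Theorem 1.** Fix $\epsilon\in(0,1/7)$. It is NP-hard to approximate PLBK within $n^{1/7-\epsilon}$, and also within $B^{1/5-\epsilon}$. This holds even if all points lie on a line, $k=|\mathcal F|$, and a solution of cost zero is given in which the cluster of every client $j$ has at least $B_j-1$ members.

Thus the best polynomial-time ratio for PLBK is $B^{\Theta(1)}$ unless P = NP. In contrast, bounds on facilities can be handled exactly on a line: for fixed cluster sizes the order-preserving assignment is optimal, so dynamic programming applies.

The reason for the difference is that a cluster lacking one client can now be repaired in two ways. It can grow by one, or it can exchange its most demanding members for less demanding ones. The members it releases can enable an exchange at another cluster, and so on along a chain. We build one chain for each vertex of a graph. We supply so few extra clients that, on average, $K$ chains must use exchanges, and this is cheap only if those chains form a vertex cover.

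## 2 A bi-criteria approximation

In this section, we first solve a facility location problem with priorities and then convert its solution into an $\alpha$-covered one.

A *pair* $p=(i_p,\ell_p)$ consists of a facility $i_p$ and a level $\ell_p\in\{B_j\mid j\in\mathcal C\}$, and is located at $i_p$. A client $j$ is *eligible* for $p$ if $B_j\leqslant \ell_p$. Following [4, 5], let $T_p$ consist of the $\ell_p$ clients nearest to $p$, and let $g_p=\sum_{j\in T_p}d(j,p)$. The next lemma uses the algorithm of Jain and Vazirani [14] in its known version for priorities [15]. We include the proof for completeness.

**Lemma 1.** In polynomial time, we can find a set $P$ of pairs and a mapping $\sigma:\mathcal C\to P$ such that every $j$ is eligible for $\sigma(j)$ and
$$\sum_j d(j,\sigma(j))+2\sum_{p\in P}g_p\leqslant 5\,\mathrm{OPT}.$$

*Proof.* Let $f_p=2g_p/3$. Starting from zero, raise a variable $y_j$ at unit speed for every unfrozen client $j$. The client contributes $\max\{0,y_j-d(j,p)\}$ to each pair $p$ for which it is eligible. A pair becomes *tight* when its contributions reach $f_p$. Client $j$ is frozen as soon as $y_j\geqslant d(j,w)$ for a tight pair $w$ for which it is eligible, and we call $w$ its witness. Every client is eventually frozen, and the contributions to a pair $p$ never exceed $f_p$.

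Two tight pairs *conflict* if some client contributes positively to both. Scan the tight pairs by non-increasing level, and add a pair to $P$ if it conflicts with no pair already in $P$. Each client contributes positively to at most one pair of $P$, and is mapped to that pair if it exists. The variables of these clients sum to their connection cost plus $\sum_{p\in P}f_p$.

Consider any other client $j$, with witness $w$. If $w\in P$, let $\sigma(j)=w$, at cost at most $y_j$. Otherwise some client $j'$ contributes positively to $w$ and to a pair $p\in P$ with $\ell_p\geqslant \ell_w$, and we let $\sigma(j)=p$. The client $j'$ was frozen no later than $w$ became tight, so $y_{j'}\leqslant y_j$ and $d(j,p)\leqslant y_j+2y_{j'}\leqslant 3y_j$. Hence
$$\sum_jd(j,\sigma(j))+3\sum_{p\in P}f_p\leqslant 3\sum_jy_j.$$

Now let $X$ be a cluster of an optimal solution, served by $i$, and let $p=(i,\max_{j\in X}B_j)$. All clients of $X$ are eligible for $p$. Since $|X|\geqslant \ell_p$, we have $g_p\leqslant\sum_{j\in X}d(j,i)$. Therefore
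$$\sum_{j\in X}y_j\leqslant f_p+\sum_{j\in X}d(j,i)\leqslant \frac53\sum_{j\in X}d(j,i).$$
Summing over the clusters proves the lemma. ∎

For uniform bounds, an underfull cluster is closed and sent to a nearby facility [11, Lemma 2]. Here the nearby cluster may be too small for the clients it would receive. We avoid this by moving clients only upward in level. As with the weak lower bounds of [10], a client is first associated with several centers.

**Lemma 2.** Given $P$ and $\sigma$ as in Lemma 1, we can find in polynomial time an $\alpha$-covered mapping $\phi_0$, possibly using more than $k$ facilities, with
$$\Gamma(\phi_0)\leqslant\frac1{1-\alpha}\Big(\sum_jd(j,\sigma(j))+2\sum_{p\in P}g_p\Big).$$

*Proof.* Order $P$ by non-decreasing level, breaking ties arbitrarily. Let $P_j=\{\sigma(j)\}\cup\{p\in P\mid j\in T_p\}$, and initially place $j$ at the last pair of $P_j$. Then scan $P$ in order. If the current pair $p$ holds fewer than $\alpha \ell_p$ clients, empty it into the nearest later pair.

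To analyze such a move, let $U_p$ be the set of clients $j\in T_p$ for which $p$ is not the last pair of $P_j$. For $j\in U_p$, let $p_j^+$ be the successor of $p$ in $P_j$. When $p$ is scanned, it holds all of $T_p\setminus U_p$. Thus, if $p$ is emptied, then $|U_p|>(1-\alpha)\ell_p$, and in particular a later pair exists. The distance to the nearest later pair is at most $d(j,p)+d(j,p_j^+)$ for every $j\in U_p$. By averaging, the move increases the cost by at most
$$\frac{\alpha}{1-\alpha}\sum_{j\in U_p}\big(d(j,p)+d(j,p_j^+)\big).\tag{1}$$

Fix $j$ and $p\in P_j$. The distance $d(j,p)$ occurs at most once in the initial cost, and at most once as a second term in (1). These occurrences have total coefficient at most $1/(1-\alpha)$. It occurs at most once as a first term, and only if $j\in T_p$. So its coefficient is at most $2/(1-\alpha)$ if $j\in T_p$. Otherwise $p=\sigma(j)$ and the coefficient is at most $1/(1-\alpha)$. This proves the cost bound.

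Each client $j$ ends at a pair $p$ no earlier than $\sigma(j)$, and this pair holds at least $\alpha \ell_p\geqslant\alpha B_j$ clients. Setting $\phi_0(j)=i_p$ gives an $\alpha$-covered mapping. ∎

**Theorem 2.** Given an instance of PLBK and a rational $\alpha\in(0,1)$, we can find in polynomial time an $\alpha$-covered solution of cost at most $(\frac{10}{1-\alpha}+4)\mathrm{OPT}$. In particular, PLBK has a $(10B+14)$-approximation algorithm that violates no bound.

*Proof.* We enforce the bound $k$ by nesting, as in [10]. Using the $(3+\epsilon)$-approximation for k-median [1], find a set $F$ of at most $k$ facilities with $\sum_jd(j,F)\leqslant 4\,\mathrm{OPT}$. Let $\phi(j)$ be the facility of $F$ nearest to $\phi_0(j)$, with ties broken consistently. This only merges clusters, so $\phi$ is $\alpha$-covered. Moreover,
$$d(j,\phi(j))\leqslant d(j,\phi_0(j))+d(\phi_0(j),F)\leqslant 2d(j,\phi_0(j))+d(j,F).$$
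Lemmas 1 and 2 give the first claim. For $\alpha=1-1/(B+1)$ we have $\alpha B_j>B_j-1$, so every $\alpha$-covered solution is feasible. This gives the second claim. ∎

## 3 The hardness of approximation

We reduce from the NP-complete vertex cover problem [16]. Its input is a graph $G$ with vertices $1,\dots,s$ and edges $e_1,\dots,e_m$, where $m\geqslant1$, and an integer $1\leqslant K<s$. The question is whether some set of exactly $K$ vertices meets every edge.

The proof has four phases. Phase I constructs an instance $\mathcal I$ of PLBK. Phase II turns a vertex cover into a cheap solution. Phase III derives inequalities satisfied by every cheap solution, and Phase IV uses them to obtain a vertex cover.

### 3.1 Phase I: constructing the instance

Let $M\geqslant 2s$ be an integer to be chosen later, and set
$$L=mM^2,\qquad h=sM,\qquad \theta=4sL,\qquad Q=K\theta-h,\qquad N=LM^3.$$
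For $0\leqslant t\leqslant L+1$, let $b_t=N+(s+2)t$.

We call $t=1,\dots,L$ the *stages*. Divide them into $M$ consecutive *rounds*, and divide each round into $m$ consecutive *periods* of $M$ stages. If $t$ lies in the $r$th period of its round, let $e(t)=e_r$. For each vertex $v$, define
$$a_{t,v}=\begin{cases}\theta-h,& v\in e(t),\\ \theta,& v\notin e(t).\end{cases}$$

For each stage $t$ and vertex $v$, place a facility $(t,v)$ at coordinate $(2v-1)L+t$. The positions of the facilities $(1,v),\dots,(L,v)$ form *block* $v$. One more facility $o$ lies at coordinate 0 and forms a block by itself. Distinct facilities are at distance at least 1, distinct blocks are at distance more than $L$, and all distances are at most $2sL$. Let $k=sL+1$.

The clients are as follows.

| Position | Name | Number | Bound |
|---|---|---|---|
| $(t,v)$ | residents | $b_t-a_{t,v}$ | $b_t$ |
| $(t,v)$ | tokens | $a_{t,v}$ | $b_t+1$ |
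| $o$ | residents | $b_{L+1}-Q$ | $b_{L+1}$ |
| $o$ | initial tokens | $Q$ | $b_0$ |
| $o$ | spares of stage $t$, for each $t$ | $s-K$ | $b_t+1$ |

Since $\theta,Q\leqslant 4s^2L\leqslant N/2$, every facility has at least $N/2$ residents. Also,
$$B=b_{L+1}\leqslant 2N=2mM^5,\tag{2}$$
$$n=s\sum_{t=1}^Lb_t+b_{L+1}+L(s-K)\leqslant 5sLN=5sm^2M^7.\tag{3}$$

Assigning every client to the facility at its own position costs zero. Under this assignment, $(t,v)$ serves $b_t$ clients with bounds at most $b_t+1$, and $o$ serves at least $B$ clients. Hence $\mathcal I$ has the form stated in Theorem 1.

### 3.2 Phase II: from a vertex cover to a cheap solution

**Lemma 3.** If $G$ has a vertex cover $S$ of size $K$, then $\mathcal I$ has a feasible solution of cost at most $26s^3L^2$.

*Proof.* Every facility keeps its residents. For $v\notin S$, the facility $(t,v)$ also keeps its tokens and receives one spare of stage $t$. It then serves $b_t+1$ clients, which satisfies all their bounds.

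For the other facilities we maintain a pool, which starts with the $Q$ initial tokens. At stage $t$, each facility $(t,v)$ with $v\in S$ takes $a_{t,v}$ clients from the pool. Afterwards, these facilities put their own tokens into the pool. Since $S$ meets $e(t)$, we have $\sum_{v\in S}a_{t,v}\leqslant Q$. Thus the step is possible, and it restores the size of the pool to $Q$.

The clients taken at stage $t$ have bounds at most $b_{t-1}+1<b_t$, and each of these facilities serves exactly $b_t$ clients. After stage $L$, the pool is assigned to $o$, which then serves $b_{L+1}$ clients. The solution is therefore feasible.

We now specify which clients are taken. For $t\geqslant2$, every $(t,v)$ with $v\in S$ first takes $\min\{a_{t-1,v},a_{t,v}\}$ tokens of $(t-1,v)$. Each of these travels distance 1, so their total cost is at most $QL$.

The remaining needs are filled arbitrarily from the pool. They amount to at most $Q$ clients at stage 1, at most $2h$ at the first stage of every later period, and none elsewhere. Together with the spares and the final pool, this accounts for at most
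$$Q+2hmM+sL+Q\leqslant 8s^2L+3sL\leqslant 11s^2L$$
clients. The total cost is at most $QL+11s^2L\cdot 2sL\leqslant 26s^3L^2$. ∎

### 3.3 Phase III: the structure of a cheap solution

In Phases III and IV, fix an arbitrary feasible solution $\phi$ with $\Gamma(\phi)<N/4$. The *size* of a facility is the number of clients it serves.

Every facility keeps at least one of its residents, because moving all of them costs at least $N/2$. So $o$ has size at least $b_{L+1}$, and $(t,v)$ has size $b_t+x_{t,v}$ for some integer $x_{t,v}\geqslant0$. By (3),
$$\sum_{t,v}x_{t,v}\leqslant L(s-K).\tag{4}$$
Define
$$S_t=\{v\mid x_{t,v}=0\},\qquad u_t=\sum_{1\leqslant t'<t}(|S_{t'}|-K).$$
Let $c_t$ be the number of clients served by a facility of stage $t$ outside their own block. Each of these pays more than $L$, so
$$\sum_tc_t<M^3/4.\tag{5}$$

A stage $t$ is *clean* if every facility of an earlier stage has size less than $b_t$. Let $H_t$ be the set of clients that have bound less than $b_t$ and are not served by a facility of stages $1,\dots,t-1$. Let $H_t^v$ consist of the clients of $H_t$ located in block $v$.

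**Lemma 4.** If $t$ is clean, then
$$|H_t|\leqslant Q+u_t,\tag{6}$$
$$c_t\geqslant\sum_{v\in S_t}\max\{0,\,a_{t,v}-|H_t^v|\}\geqslant\sum_{v\in S_t}a_{t,v}-Q-u_t.\tag{7}$$

*Proof.* The clients with bound less than $b_t$ are the initial tokens together with the residents, tokens and spares of the earlier stages. Their number is $Q+\sum_{1\leqslant t'<t}(sb_{t'}+s-K)$. Since $t$ is clean, the facilities of the earlier stages serve only such clients. They serve at least $\sum_{1\leqslant t'<t}(sb_{t'}+s-|S_{t'}|)$ of them. Subtracting gives (6).

For $v\in S_t$, the facility $(t,v)$ serves exactly $b_t$ clients, each with bound at most $b_t$. Any of them located in block $v$ either is one of its $b_t-a_{t,v}$ residents or belongs to $H_t^v$. Hence at least $a_{t,v}-|H_t^v|$ of them come from other blocks. This proves the first inequality of (7). The second follows from (6), since the sets $H_t^v$ are disjoint. ∎

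Call a clean stage *rich*, *regular* or *poor* according to whether $|S_t|$ is greater than, equal to or less than $K$. Call $t\geqslant 2$ a *switch* if $t-1$ and $t$ are both regular and $S_{t-1}\ne S_t$.

**Lemma 5.** If $t$ is rich, then $c_t\geqslant\theta/2$. If $t$ is a switch, then $c_{t-1}+c_t\geqslant\theta/2$.

*Proof.* We have $u_t\leqslant sL=\theta/4$ and $2h\leqslant sL=\theta/4$. Note also that only two vertices $v$ have $a_{t,v}<\theta$. If $t$ is rich, then (7) gives
$$c_t\geqslant (K+1)\theta-2h-Q-u_t=\theta-h-u_t\geqslant\theta/2.$$

Let $t$ be a switch, and choose $v\in S_t\setminus S_{t-1}$. The facilities $(t-1,w)$ with $w\in S_{t-1}$ have at least $K\theta-2h=Q-h$ tokens in total. These tokens have bound $b_{t-1}+1<b_t$, and none of them is located in block $v$.

Such a token cannot be served by its own facility, whose size is $b_{t-1}$. It cannot be served at a stage before $t-1$ either, since $t-1$ is clean. Thus it is counted by $c_{t-1}$ or belongs to $H_t\setminus H_t^v$. By (6),
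$$|H_t^v|\leqslant Q+u_t-(Q-h-c_{t-1})=h+u_t+c_{t-1}.$$
Inequality (7) gives $c_t\geqslant\theta-h-|H_t^v|$. Therefore $c_{t-1}+c_t\geqslant\theta-2h-u_t\geqslant\theta/2$. ∎

### 3.4 Phase IV: from a cheap solution to a vertex cover

Let $\lambda_0$, $\lambda_+$ and $\lambda_-$ be the numbers of unclean, rich and poor stages. We first show that unclean and poor stages use up clients that only rich stages can save.

**Lemma 6.** $\lambda_0+\lambda_-\leqslant s\lambda_+$.

*Proof.* A facility $(t,v)$ with $x_{t,v}=x\geqslant1$ makes at most $\lfloor x/(s+2)\rfloor$ later stages unclean, and a facility with $x_{t,v}=0$ makes none unclean. Every integer $x\geqslant1$ satisfies $x\geqslant 1+(s+1)\lfloor x/(s+2)\rfloor$. Summing over the facilities with $x_{t,v}\geqslant 1$ and using (4), we get
$$L(s-K)\geqslant\sum_t(s-|S_t|)+(s+1)\lambda_0.$$
Consequently,
$$(s+1)\lambda_0\leqslant\sum_t(|S_t|-K)\leqslant s(\lambda_++\lambda_0)-\lambda_-,$$
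which rearranges to the claim. ∎

**Lemma 7.** If $\mathcal I$ has a feasible solution of cost less than $N/4$, then $G$ has a vertex cover of size $K$.

*Proof.* Let $\gamma=M/(8s)$. Since $\theta/2\geqslant 2sM^2$, inequality (5) and Lemma 5 imply that $\lambda_+<\gamma$ and that there are fewer than $2\gamma$ switches. By Lemma 6, fewer than $(s+3)\gamma\leqslant M/2$ stages are switches or fail to be regular. So at least $M/2$ rounds contain no such stage. In each of these rounds, all stages are regular and have the same set $S_t$.

Only rich and unclean stages contribute positively to $u_t$. Hence, for every $t$,
$$u_t\leqslant s(\lambda_++\lambda_0)\leqslant s(s+1)\gamma\leqslant h/2.$$

Suppose that $G$ has no vertex cover of size $K$. In each of the rounds above, the common set $S_t$ then misses some edge. At all $M$ stages of the period of that edge, (7) gives
$$c_t\geqslant K\theta-Q-u_t=h-u_t\geqslant h/2.$$
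It follows that $\sum_tc_t\geqslant (M/2)\cdot M\cdot(h/2)=sM^3/4$, contradicting (5). ∎

### 3.5 Combining the phases

Let $z=104s^3m$. By Lemmas 3 and 7, the optimal cost is at most $26s^3L^2$ if $G$ has a vertex cover of size $K$, and at least $N/4$ otherwise. The ratio of these two values is
$$\frac{LM^3}{104s^3L^2}=\frac Mz.$$

Choose $M=z^{\lceil3/\epsilon\rceil}$. For fixed $\epsilon$, the instance has polynomial size, even with every client listed separately. By (2) and (3), both $n^{1/7}$ and $(B+1)^{1/5}$ are at most $zM$. Hence
$$\max\{n^{1/7-\epsilon},\,(B+1)^{1/5-\epsilon}\}\leqslant zM^{1-\epsilon}\leqslant M/z^2<M/z.\tag{8}$$
An algorithm with either ratio of Theorem 1 would therefore decide vertex cover. This proves Theorem 1. ∎

The same instances show that a polynomial dependence on $1/(1-\alpha)$ in Theorem 2 cannot be avoided.

**Theorem 3.** Fix $\epsilon\in(0,1/7)$. Unless P = NP, no algorithm with running time polynomial in the input size and $1/(1-\alpha)$ always finds an $\alpha$-covered solution of cost at most $(\frac1{1-\alpha})^{1/5-\epsilon}\,\mathrm{OPT}$.

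*Proof.* Run such an algorithm on $\mathcal I$ with $\alpha=1-1/(B+1)$. Its output is feasible and its ratio is $(B+1)^{1/5-\epsilon}$. By (8), it decides vertex cover in polynomial time. ∎

The reduction also applies to squared distances. Take $N=L^2M^3$ and keep the definitions of the other parameters. A solution of cost less than $N/4$ still satisfies (4) and (5), so Lemma 7 is unchanged. The solution of Lemma 3 now costs at most $QL+11s^2L(2sL)^2\leqslant48s^4L^3$. The gap is $M/(192s^4m)$, and $n\leqslant5sm^3M^9$. Taking $M$ to be a large enough fixed power of $192s^4m$ shows that k-means with personal lower bounds and centers in $\mathcal F$ is NP-hard to approximate within $n^{1/9-\epsilon}$ on a line.

## 4 Conclusion

Moving the lower bounds from the facilities to the clients preserves the bi-criteria approximation for lower-bounded k-median, but changes the approximability of the exact problem from constant to polynomial. In particular, unless P = NP, the constant-loss repair through capacitated facility location in [6, 8, 11] has no counterpart for personal bounds.

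Our exponents do not match: the best ratio lies between $B^{1/5-\epsilon}$ and $O(B)$. The reduction also uses many distinct, nearly equal bounds. It does not rule out a constant ratio when clients choose from a fixed number of privacy levels.
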